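\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hth}{\hat\theta}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Nonparametric Matrix Estimation\\ with Rows in an Unknown Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an $n\times m$ matrix has entries $f(\alpha_u,\beta_i)$, where $f$ is H\"older, the column covariates $\beta_i$ are observed, and the row covariates $\alpha_u$ are hidden. About $N$ noisy entries are seen in each row. Known guarantees match an oracle that sees the row covariates when $n$ is small, and then stop improving with $n$. We show that for every shape of matrix the minimax rate is the oracle rate plus $\ln N/N$. We give a polynomial-time algorithm that relearns row similarities inside shrinking balls, and reaches error $1/N$, up to logarithms, with polynomially many rows. We also prove a lower bound for low-degree estimators. With enough columns, the two bounds determine when the oracle rate is efficiently attainable. If in addition the observed dimension is at least twice the hidden dimension, their exponents agree for every $n$.
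\end{abstract}

\section{Introduction}

In many matrix estimation problems only one side of the matrix comes with features. A retailer may describe its products in detail and know nothing about its customers. Each row is then a regression problem on the known features, with too few samples to be solved well alone. Similar rows could share their samples, but the similarities have to be learned from the same scarce data.

Yu \cite{yu} formalized this as matrix estimation with one-sided covariates. Let $\lambda\le1$ be the smoothness, $d_1$ the hidden dimension, $d_2$ the observed dimension, and $N$ the expected number of samples per row. Up to logarithms, her algorithm matches an oracle that sees the hidden covariates as long as
\[
n\le N^{\min\{(2\lambda+d_1)/d_2,\ (2d_1+d_2)/(4\lambda+d_2)\}}.
\]
For larger $n$ the guarantee stays at $N^{-\min\{2\lambda/d_2,\,4\lambda/(4\lambda+d_2)\}}$, which is the error of comparing two rows using only their own samples. The rate for tall matrices was left undetermined. The question we address is: \emph{How far can additional rows reduce the error, and how much of that gain can be had efficiently?}

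\paragraph{Contributions}
We settle the statistical question. For all $n$, $m$ and sampling rates with $N$ at least a constant, hiding the row covariates adds $\ln N/N$ to the oracle rate, up to constant factors (Theorem~\ref{thm:minimax}).

Our main contribution is a polynomial-time algorithm whose error keeps falling as rows are added, down to $1/N$ times logarithms (Theorem~\ref{thm:efficient}). To our knowledge, all earlier efficient guarantees for this model stop at $N^{-c}$ for some $c<1$. The algorithm is built on the idea that Wanigasekara and Yu \cite{wy} introduced for contextual bandits. Inside the current ball, they use fresh samples to estimate distances between unknown functions, pool the functions that are close, and repeat at half the scale. We let all the rows near a ball jointly learn the distance that is used in it. The resulting guarantee (Theorem~\ref{thm:general}) needs only a covariance bound on the noise, and no separation between rows.

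We complement this with a lower bound for low-degree polynomial estimators (Theorem~\ref{thm:lowdeg}). When there are enough columns, the two bounds identify the largest $n$ at which the oracle rate is efficiently attainable. If moreover $d_2\ge2d_1$, they agree for all $n$ up to a factor $N^{o(1)}$ (Corollary~\ref{cor}). For $d_2<2d_1$ they differ on an intermediate range of $n$, which we do not resolve. A low-degree bound is evidence of hardness, and does not rule out all polynomial-time algorithms.

\paragraph{Related Work}
The closest works are \cite{yu} and \cite{wy}. The latter extends the zooming algorithm of Slivkins \cite{slivkins}. Without covariates, singular value thresholding \cite{xu} and nearest neighbor methods \cite{blind,tsnn} are efficient, and their bounds for $\lambda\le1$ are also polynomially larger than $1/N$. Our minimax argument follows the least squares analysis of graphons by Gao, Lu and Zhou \cite{glz}, where a similar clustering term appears.

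The device of learning the span of high tensor powers one factor at a time is due to Liu and Li \cite{liuli}. They use it, with a recursive clustering step, to learn separated mixtures of translates of one distribution. Our rows lie on a continuum, their noise laws are unknown and unequal, and the rate depends on the exact power of $n$ that is consumed. The pooling loop and the removal of a few dominant directions are what let us handle this.

For isotropic Gaussian mixtures with $K$ components in dimension $D$, Even, Giraud and Verzelen \cite{egv1,egv2} identify the low-degree barrier $\min\{\sqrt D,K\sqrt{D/n}\}$ for the squared separation. We adapt their conditional cumulant argument, which builds on Schramm and Wein \cite{sw}, to sparsely observed H\"older functions. Luo and Gao \cite{luogao} prove low-degree bounds for graphons. Carpentier, Giraud and Verzelen \cite{cgv} treat Gaussian mixtures in moderate dimension. As we recall it, their threshold contains the term $Kn^{-1/4}$ that appears below, and we claim no priority for that exponent.

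For mixtures of $K$ linear regressions observed in batches, Kong et al.\ use batches of size about $\sqrt K$ \cite{kong1}, or logarithmic batches and quasi-polynomially many tasks \cite{kong2}. Our general theorem allows polylogarithmic batches and polynomially many tasks together.

\section{Problem Statement}

The covariates $\alpha_1,\dots,\alpha_n\in[0,1]^{d_1}$ and $\beta_1,\dots,\beta_m\in[0,1]^{d_2}$ are independent and uniform. Let $F_{ui}=f(\alpha_u,\beta_i)$, where $f$ takes values in $[0,1]$ and $|f(y)-f(y')|\le L\|y-y'\|_\infty^\lambda$ for some $\lambda\in(0,1]$. Each entry belongs to the observed set $\Omega$ independently with probability $p$. We see the $\beta_i$ and
\[
X_{ui}=F_{ui}+\epsilon_{ui},\qquad (u,i)\in\Omega,
\]
where the $\epsilon_{ui}$ are independent centered Gaussians with variance $\sigma^2>0$. The goal is to minimize
\[
\MSE=\E\,\|\hat F-F\|_F^2/(nm).
\]
The parameters $\lambda,L,\sigma,d_1,d_2,p$ are known. Constants $c,C$ may depend on the first five and may change from line to line. We write $N=mp$ and assume $N\ge C$.

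A \emph{resolution} is a number $h$ such that $1/h$ is a positive integer. It divides each covariate cube into cells of side $h$. We set $K_h=\min\{n,h^{-d_1}\}$ and $D_h=\min\{m,h^{-d_2}\}$.

We state the algorithm for a more general problem. Row $u$ has an unknown mean $\theta_u\in\R^D$ and supplies independent, identically distributed \emph{views}. These are random vectors with mean $\theta_u$ and covariance at most $I$. Different rows are independent. For an integer $K\le n$, the means are \emph{$(r,K)$-dense} if every $u$ has at least $n/K$ \emph{neighbors}, that is, rows $v$ with $\|\theta_v-\theta_u\|\le r$. A row is its own neighbor. Appendix~\ref{app:final} converts the matrix problem into this one.

\section{Algorithm Intuition}

An oracle that knows the neighbors of $u$ can average their views, with squared error about $r^2+KD/n$. Without the oracle, we can take two independent differences $z,z'$ between views of $v$ and $u$. Then $\ip z{z'}$ estimates $\|\theta_v-\theta_u\|^2$ with noise of order $\sqrt D$. This noise does not decrease with $n$, because the other rows play no part in the comparison.

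\paragraph{Row Similarity Estimation}
The other rows can tell us which directions matter. The means lie near $K$ points, so their $t$-th tensor powers lie near a subspace of dimension $K$, whatever the value of $t$. Let $Q$ project onto that subspace, and let $z_1,\dots,z_t$ be independent differences. If $u$ and $v$ are neighbors, then
\[
\E\|Q(z_1\otimes\dots\otimes z_t)\|^2\le K(r^2+2)^t .
\]
After taking a $t$-th root, the dimension costs only $K^{1/t}$. If instead $u$ and $v$ are far apart, their difference correlates with one of the two means, and the projection detects it.

Tensor powers amplify differences of scale. To resolve a distance $\delta$ among means of norm $R$, this argument needs the subspace to relative accuracy about $(\delta/R)^t$. This is why we zoom. We work in a ball of radius $O(R)$, subtract its center, and resolve only distances above $R/4$. Pooling the rows that pass halves the error, and so locates the next ball.

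We also treat separately the few directions in which the ball is most spread out. Two rows can be compared directly in those directions. Removing them lowers the noise in the tensor steps.

\section{Algorithm Statement}\label{sec:alg}

The inputs are $r$, $K$, a confidence parameter $\ell\ge\ln(3nD)$, and an integer $t$ with $2\le t\le\ell$. For a large absolute constant $C_0$, define
\begin{align}
\Psi(K,D)&=\frac{KD}n+\min\Big\{\sqrt D,\ K\sqrt{D/n}+Kn^{-1/4}\Big\},\label{eq:psi}\\
R_*^2&=C_0K^{1/t}(r^2+t)+C_0^t\big(r^2+\ell^2\,\Psi(K,D)\big).\label{eq:rstar}
\end{align}
Let $M$ be the least odd integer above $80\ell$, let $\gamma=10^{-4t}/(100t)$, and let $c_0=1/3000$. Every step uses fresh views. The copies of one step for different rows $u$ may share those views.

\paragraph{Pooling Rule}
The \emph{median} of $M$ vectors is the one among them that is the center of the smallest ball containing a majority of them. To pool a set $\cA$ of rows, average one view from each row of $\cA$, do this $M$ times, and return the median.

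\paragraph{Pairwise Rule}
Suppose that the minimum in \eqref{eq:psi} equals $\sqrt D$. For each pair $u\ne v$, take the scalar median of $M$ independent copies of $\ip z{z'}$. Let $\cA_u$ consist of $u$ and the rows $v$ for which this median is at most $\frac32r^2+12\sqrt D$. Pool $\cA_u$ to obtain $\hth_u$, and stop.

In the remaining case $n\ge K^2$, and we use the rules below.

\paragraph{Ball Selection Rule}
Initialize $\hth_u$ by pooling $\{u\}$, and set $R=6\sqrt D$. While $R\ge R_*$, run one round for every row $u$ and then halve $R$. The round for $u$ uses $b=7R$ and the two balls
\[
\cC_u=\{v:\|\hth_v-\hth_u\|\le3R\},\qquad \cN_u=\{v:\|\hth_v-\hth_u\|\le6R\}.
\]
Rows in $\cC_u$ are candidates for pooling. Rows in $\cN_u$ are used to learn the distance.

\paragraph{Spectral Rule}
This subroutine receives a number $T$ and a way to draw a random vector $w_v$ for each $v\in\cN_u$. For each $v$ it draws until two copies $\tilde w_v,\tilde w'_v$ have norm at most $\tau=2T/\gamma$. If this takes more than $M$ draws, the algorithm aborts and outputs zero. Otherwise the subroutine returns the eigenvectors of
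\[
\hat G=\frac1{2n}\sum_{v\in\cN_u}\big(\tilde w_v\tilde w_v'^{\top}+\tilde w'_v\tilde w_v^\top\big)
\]
in decreasing order of eigenvalue. When we request more eigenvectors than exist, we take those that do.

\paragraph{Learning the Distance}
First apply the spectral rule to $w_v=x-\hth_u$, where $x$ is a view of $v$, with $T_1^2=b^2+D$. Let $J=\lfloor(c_0R)^2/32\rfloor$. Let $H$ project onto the first $J$ eigenvectors, and let $Q_1$ project onto those numbered $J+1,\dots,2K$.

If $J\ge2K$, set $Q_1=\dots=Q_t=0$. Otherwise, for $j=2,\dots,t$, apply the spectral rule inside the range of $Q_{j-1}\otimes Q_1$ with
\begin{align*}
w_v&=(Q_{j-1}\otimes Q_1)\big((x_1-\hth_u)\otimes\dots\otimes(x_j-\hth_u)\big),\\
T_j^2&=(b^{2j-2}+4Ktb^{2j-4})(b^2+2K),
\end{align*}
where $x_1,\dots,x_j$ are views of $v$. Let $Q_j$ project onto the first $2K$ eigenvectors.

We regard $Q_j$ as an orthogonal projector on $(\R^D)^{\otimes j}$. For $j\ge2$ it is stored as a matrix of size at most $2K\times4K^2$ in the coordinates of the previous step. It can therefore be applied to a product tensor in polynomial time.

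\paragraph{Refining the Ball}
For $v\in\cC_u\setminus\{u\}$, let $z_1,\dots,z_t$ be independent differences between a view of $v$ and a view of $u$. Let $\hat d(u,v)$ be the scalar median of $M$ independent copies of
\begin{equation}\label{eq:stat}
\max\big\{\|Hz_1\|,\ \|Q_t(z_1\otimes\dots\otimes z_t)\|^{1/t}\big\}.
\end{equation}
Let $\cA_u$ consist of $u$ and the candidates with $\hat d(u,v)\le c_0R$. Pool $\cA_u$ to obtain the estimate $\hth_u$ for the next round.

\section{Performance Guarantees}

We first give the bound for the general problem, and then apply it to two models.

\begin{theorem}\label{thm:general}
Suppose that the means are $(r,K)$-dense. The algorithm uses $O(\ell^4)$ views per row, and a number of arithmetic operations and eigendecompositions that is polynomial in $n,D,\ell$. With probability at least $1-e^{-\ell}$,
\[
\max_u\|\hth_u-\theta_u\|^2\le C_0K^{1/t}(r^2+t)+C_0^t\big(r^2+\ell^2\,\Psi(K,D)\big).
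\]
\end{theorem}

The terms $r^2$ and $KD/n$ are paid by the oracle as well. The term $K\sqrt{D/n}$ is the cost of learning the span of the means, and $Kn^{-1/4}$ is the cost of learning the spans of their powers. In both applications we take $t=\lceil\ell/\ln\ell\rceil$, so that $K^{1/t}\le\ell$ and $C_0^t=e^{o(\ell)}$.

\paragraph{Finite Types}
Suppose that task $u$ has $N$ independent samples $(x,y)$ with $y=\ip{\phi_u}x+\epsilon$ and $\|\phi_u\|\le1$. Assume that $\E xx^\top=I_D$, that $\E\ip xe^4\le C$ for all unit vectors $e$, and that $\epsilon$ is independent of $x$, centered, and of bounded variance. Suppose that each value of $\phi_u$ is shared by at least $n/K$ tasks.

The vector $yx$ has mean $\phi_u$ and covariance at most $CI$. Rescaled averages over $O(\ell^4)$ groups of samples are therefore views, with $r=0$. If $n\ge(K^2D+K^4)^{1+\varepsilon}$ for a fixed $\varepsilon>0$, then $\Psi$ is at most a constant times a negative power of $n$. Take $\ell=\ln(3nD)$. For $N\ge C\ln^4n$, Theorem~\ref{thm:general} gives
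\[
\max_u\|\hat\phi_u-\phi_u\|^2=O(\ln^6n/N)
\]
with high probability and in polynomial time. No separation between the types is needed.

\paragraph{H\"older with respect to a hidden row space}
We return to the matrix problem. Define
\[
\rho_*=\min\Big\{N^{-\frac{2\lambda}{2\lambda+d_2}},\ (np)^{-\frac{2\lambda}{2\lambda+d_1}},\ (nN)^{-\frac{2\lambda}{2\lambda+d_1+d_2}}\Big\}.
\]
This is the oracle rate. Its terms come from regression within rows, within columns, and on both covariates.

\begin{theorem}\label{thm:minimax}
For all $n,m,p$ with $N\ge C$,
\[
c\Big(\rho_*+\frac{\ln N}N\Big)\le\inf_{\hat F}\sup_f\MSE\le C\Big(\rho_*+\frac{\ln N}N\Big).
\]
\end{theorem}

The estimator in Theorem~\ref{thm:minimax} uses exhaustive search. The algorithm of Section~\ref{sec:alg} gives the following.

\begin{theorem}\label{thm:efficient}
For every resolution $h$, a polynomial-time estimator achieves
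\[
\sup_f\MSE\le(nm)^{o(1)}\Big(h^{2\lambda}+\frac{\Psi(K_h,D_h)}N\Big)+\frac{C\ln^{10}(nm)}N .
\]
The exponent $o(1)$ is $O(1/\ln\ln(nm))$.
\end{theorem}

An estimator has \emph{degree $k$} if each $\hat F_{ui}$ is a polynomial of degree at most $k$ in the observed values. Its coefficients may depend arbitrarily on $\Omega$ and the column covariates.

\begin{theorem}\label{thm:lowdeg}
Fix $\varepsilon>0$ and let $nm$ be sufficiently large. Suppose that a resolution $h$ satisfies $h^{2\lambda}\le(nm)^{-\varepsilon}$ and
\[
1\le Nh^{2\lambda}\le(nm)^{-\varepsilon}\min\big\{\sqrt{D_h},\ K_h\sqrt{D_h/n}\big\}.
\]
Then every estimator of degree at most $(nm)^{\varepsilon/20}$ has $\sup_f\MSE\ge ch^{2\lambda}$.
\end{theorem}

These theorems hold for every number of columns. To display exponents, we assume that there are enough columns to fill the cells, and put
\[
\rho_1=N^{-\frac{4\lambda}{4\lambda+d_2}},\qquad
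\rho_2=(nN^2)^{-\frac{2\lambda}{4\lambda+2d_1+d_2}},\qquad
\rho_3=(nN^4)^{-\frac{\lambda}{4\lambda+2d_1}}.
\]

\begin{corollary}\label{cor}
Let $N\to\infty$ with $n\asymp N^x$ for a fixed $x>0$, and $N^{d_2/(2\lambda)}\le m\le N^{O(1)}$. Up to factors $N^{o(1)}$, the worst-case error is
\begin{align*}
&\text{at most }\ \max\big\{\rho_*,\,1/N,\,\min\{\rho_1,\max\{\rho_2,\rho_3\}\}\big\}&&\text{for a polynomial-time estimator,}\\
&\text{at least }\ \max\big\{\rho_*,\,1/N,\,\min\{\rho_1,\rho_2\}\big\}&&\text{for every estimator of degree }N^{o(1)}.
\end{align*}
If $d_2\ge2d_1$, the two bounds agree for every $x$. For arbitrary $d_1,d_2$, let
\[
x_0=\max\Big\{\frac{2d_1+d_2}{4\lambda+d_2},\ \frac{d_2}{2\lambda+d_1}\Big\}.
\]
\begin{enumerate}
\item If $x\le x_0$, the oracle rate is attained in polynomial time, up to $N^{o(1)}$.
\item If $x_0<x<(2d_1+d_2)/(2\lambda)$, estimators of degree $N^{o(1)}$ miss the minimax rate by a power of $N$.
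\item If $x>\max\{2d_1+d_2,4d_1\}/(2\lambda)$, error $O(\ln^{10}N/N)$ is attained in polynomial time.
\end{enumerate}
\end{corollary}

\section{Numerical Example}

We have not run simulations, and the constants in the algorithm are chosen for the proof. The table evaluates Corollary~\ref{cor} for $\lambda=d_1=1$ and $n=N^x$. An entry $y$ stands for error $N^{-y+o(1)}$, so larger is better.

\begin{center}
\begin{tabular}{lccccccccc}
\toprule
&\multicolumn{5}{c}{$d_2=4$}&\multicolumn{4}{c}{$d_2=1$}\\
\cmidrule(lr){2-6}\cmidrule(lr){7-10}
$x$&3/4&4/3&2&5/2&3&3/5&1&3/2&2\\
\midrule
Guarantee of \cite{yu}&1/2&1/2&1/2&1/2&1/2&4/5&4/5&4/5&4/5\\
Our algorithm&1/2&2/3&4/5&9/10&1&4/5&5/6&11/12&1\\
Limit for low degree&1/2&2/3&4/5&9/10&1&4/5&6/7&1&1\\
Minimax&1/2&2/3&6/7&1&1&4/5&1&1&1\\
\bottomrule
\end{tabular}
\end{center}

For $d_2=4$ the algorithm meets the low-degree bound throughout. For $d_2=1$ it does so outside the range $4/5<x<2$. Inside that range it improves on \cite{yu}, and we do not know whether it is optimal.

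\appendix

\section{Algorithm Notation}

Constants in the proof of Theorem~\ref{thm:general} are absolute. We analyze one round for one row $u$, and condition on everything that precedes the step under discussion. Call the round \emph{valid} if $\|\hth_v-\theta_v\|\le R$ for all $v$ at its start. Write
\[
a_v=\theta_v-\hth_u,\qquad g_v=Q_1a_v,
\]
and let $\Lambda_j(G)$ be the $j$-th largest eigenvalue of $G$.

In every round $R_*\le R\le6\sqrt D$ and $n\ge K^2$. Since $t/\gamma\le C^t$, choosing $C_0$ large in \eqref{eq:rstar} ensures the following for any prescribed constant $C$:
\begin{gather}
R^2\ge Ct,\qquad 2tr\le\gamma b,\qquad (c_0R)^2\ge\max\{16r^2,\ (16K)^{1/t}(r^2+2)\},\label{eq:c1}\\
b^2\ge C\ell^2\gamma^{-4}\big(K\sqrt{D/n}+KD/n\big),\qquad b^4\ge C\ell^2t\gamma^{-4}K^2/\sqrt n.\label{eq:c2}
\end{gather}
In particular $r\le R$. In a valid round the triangle inequality gives:
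\begin{itemize}
\item Every neighbor of $u$ is in $\cC_u$.
\item Every neighbor of a row in $\cC_u$ is in $\cN_u$.
\item $\|\theta_v-\theta_u\|\le5R$ for $v\in\cC_u$, and $\|a_v\|\le b$ for $v\in\cN_u$.
\end{itemize}

\section{Proof Outline}

The first two lemmas control the two subroutines.

\begin{lemma}\label{lem:pool}
If $\|\theta_v-\theta_u\|\le\Delta$ for all $v\in\cA$, then pooling $\cA$ estimates $\theta_u$ to within $\Delta+6\sqrt{D/|\cA|}$, except with probability $e^{-10\ell}$.
\end{lemma}

\begin{lemma}\label{lem:spec}
Suppose that the inputs $w_v$ to the spectral rule are independent, with means $\mu_v$ and covariances $\Sigma_v$, and that
\[
\E\|w_v\|^2\le T^2,\qquad \Sigma_v\preceq s^2I,\qquad \frac1n\sum_{v\in\cN_u}\Sigma_v\preceq\bar s^2I .
\]
Let $\eta=C\ell^2(\tau\bar s/\sqrt n+\tau^2/n)$. Except with probability $(n+3)e^{-10\ell}$, the rule does not abort and the following hold.
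\begin{enumerate}
\item[(i)] If $\|\mu_v\|\le b$ for all $v$, then every unit vector $y$ orthogonal to the first $J$ eigenvectors satisfies
\[
\frac1n\sum_{v\in\cN_u}\ip y{\mu_v}^2\le\frac{6(b+\gamma s)^2}{J+1}+8\eta+2\gamma^2s^2 .
\]
\item[(ii)] Suppose that all $\mu_v$ are within $\Delta$ of a subspace of dimension at most $K$. Let $\mu$ be a vector of the input space that is within $\Delta$ of $\mu_v$ for at least $n/K$ rows $v\in\cN_u$. Then $\mu$ is within $3(\Delta+\gamma s)+2\sqrt{K\eta}$ of the span of the first $2K$ eigenvectors.
\end{enumerate}
\end{lemma}

We use Lemma~\ref{lem:spec} to show that the learned subspaces nearly contain every candidate.

\begin{lemma}\label{lem:capture}
In a valid round, except with probability $t(n+3)e^{-10\ell}$, no step aborts and every $v\in\cC_u$ satisfies
\[
\|(I-H-Q_1)a_v\|\le8\gamma b,\qquad \|(I-Q_t)g_v^{\otimes t}\|\le8t\gamma b^t .
\]
\end{lemma}

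It follows that the learned distance separates neighbors from distant rows.

\begin{lemma}\label{lem:test}
Suppose that the round is valid and that the conclusion of Lemma~\ref{lem:capture} holds. Except with probability $ne^{-10\ell}$, the set $\cA_u$ contains every neighbor of $u$, and contains no $v$ with $\|\theta_v-\theta_u\|>R/4$.
\end{lemma}

\section{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:capture}]
Choose a maximal set of rows in $\cN_u$ whose means are more than $2r$ apart, and call them centers. Their sets of neighbors are disjoint, so there are at most $K$ centers. Every mean in $\cN_u$ is within $2r$ of the mean of a center.

\emph{The first step.} Here $\mu_v=a_v$ and $s=\bar s=1$. We have $\E\|w_v\|^2\le T_1^2\le CD$, because $R\le6\sqrt D$. By \eqref{eq:c2},
\[
K\eta\le C\ell^2\gamma^{-2}\big(K\sqrt{D/n}+KD/n\big)\le\gamma^2b^2 .
\]
Apply Lemma~\ref{lem:spec}(ii) with the span of the vectors $a_v$ of the centers, and with $\Delta=2r\le\gamma b$. The neighbors of a candidate lie in $\cN_u$, so this gives the first claim.

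If $J\ge2K$, then $g_v=0$ and the second claim is trivial. Assume that $J<2K$. The definition of $J$ gives $b^2\le C(J+1)\le CK$. Hence $\eta\le C$, and Lemma~\ref{lem:spec}(i) gives
\begin{equation}\label{eq:flat}
\frac1n\sum_{v\in\cN_u}g_vg_v^\top\preceq C_1I
\end{equation}
for an absolute constant $C_1\ge1$ that does not depend on $C_0$.

\emph{Moments at step $j\ge2$.} The range of $Q_{j-1}\otimes Q_1$ lies in that of $Q_1^{\otimes j}$. Thus $w_v$ is a projection of the tensor product of the independent vectors $Q_1(x_i-\hth_u)$. Each factor has mean $g_v$ and a covariance $V_v\preceq I$. The product has covariance
\[
(g_vg_v^\top+V_v)^{\otimes j}-(g_vg_v^\top)^{\otimes j}.
\]
Expand this as a sum over the nonempty sets $S\subseteq[j]$ of positions that carry $V_v$. Each term increases in the positive semidefinite order when $V_v$ is replaced by $I$, and then has norm at most $b^{2(j-|S|)}$. Since $b^2\ge2t$, the sum has norm at most
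\[
(b^2+1)^j-b^{2j}\le2jb^{2j-2}=:s^2\le b^{2j}.
\]

To bound the average over $v$, consider a term with $S\ne[j]$. Bound all but one of its factors $g_vg_v^\top$ by $b^2I$, and apply \eqref{eq:flat} to the remaining one. The averaged term has norm at most $C_1b^{2(j-|S|-1)}$. The term $S=[j]$ has norm at most one. We may therefore take
\[
\bar s^2=3C_1tb^{2j-4}.
\]

The covariance bound for $j-1$ factors and $\operatorname{rank}Q_{j-1}\le2K$ give
\[
\E\big\|Q_{j-1}\big((x_1-\hth_u)\otimes\dots\otimes(x_{j-1}-\hth_u)\big)\big\|^2\le b^{2j-2}+4Ktb^{2j-4}.
\]
The last factor is independent of these and has expected squared norm at most $b^2+2K$. Hence $\E\|w_v\|^2\le T_j^2\le CtK^2b^{2j-4}$, where we used $b^2\le CK$. By $n\ge K^2$ and \eqref{eq:c2},
\[
K\eta\le C\ell^2\gamma^{-2}\,t\,b^{2j-4}\Big(\frac{K^2}{\sqrt n}+\frac{K^3}n\Big)\le\gamma^2b^{2j}.
\]

\emph{Approximation at step $j$.} The means are $\mu_v=(Q_{j-1}\otimes Q_1)g_v^{\otimes j}$. Vectors of norm at most $b$ satisfy $\|g^{\otimes j}-g'^{\otimes j}\|\le jb^{j-1}\|g-g'\|$. So Lemma~\ref{lem:spec}(ii) applies, again with the centers, and with $\Delta=2jrb^{j-1}\le\gamma b^j$. It gives $\|(I-Q_j)\mu_v\|\le8\gamma b^j$ for every candidate $v$. Since $Q_1g_v=g_v$ and the ranges are nested,
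\[
(I-Q_j)g_v^{\otimes j}=\big((I-Q_{j-1})g_v^{\otimes(j-1)}\big)\otimes g_v+(I-Q_j)\mu_v .
\]
By induction, the left side has norm at most $8(j-1)\gamma b^j$. A union bound over the $t$ steps completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Fix a candidate $v\ne u$. Put $\delta=\theta_v-\theta_u$ and $Z=z_1\otimes\dots\otimes z_t$. Each $z_i$ has mean $\delta$ and covariance at most $2I$, so
\begin{equation}\label{eq:second}
\E ZZ^\top\preceq(\|\delta\|^2+2)^tI .
\end{equation}
We show that one copy of \eqref{eq:stat} falls on the correct side of $c_0R$ with probability at least $3/4$. By Hoeffding's inequality the median then errs with probability at most $e^{-M/8}\le e^{-10\ell}$, and the lemma follows by a union bound.

Suppose that $\|\delta\|\le r$. By \eqref{eq:c1} and \eqref{eq:second},
\[
\E\|Hz_1\|^2\le r^2+2J\le\tfrac18(c_0R)^2,\qquad
\E\|Q_tZ\|^2\le2K(r^2+2)^t\le\tfrac18(c_0R)^{2t}.
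\]
Two applications of Markov's inequality give the claim.

Now suppose that $\|\delta\|>R/4$. Both $u$ and $v$ are candidates, so $\|(I-H-Q_1)\delta\|\le16\gamma b\le R/20$. Hence $\|H\delta\|\ge R/10$ or $\|Q_1\delta\|\ge R/10$. In the first case, Chebyshev's inequality in the direction of $H\delta$ gives $\|Hz_1\|\ge R/20$ with probability at least $1-800/R^2\ge3/4$.

In the second case, $\ip\delta{g_v}-\ip\delta{g_u}=\|Q_1\delta\|^2\ge R^2/100$. So some $g\in\{g_u,g_v\}$ has $|\ip\delta g|\ge R^2/200$. The variable $\ip Z{g^{\otimes t}}=\prod_i\ip{z_i}g$ has mean $\ip\delta g^t$. The ratio of its variance to its squared mean is at most
\[
\big(1+2b^2/\ip\delta g^2\big)^t-1\le(1+C/R^2)^t-1\le\tfrac1{32}.
\]
Thus $|\ip Z{g^{\otimes t}}|\ge\frac12(R^2/200)^t$ with probability at least $7/8$.

We also have $\|\delta\|^2+2\le b^2$. By \eqref{eq:second}, Lemma~\ref{lem:capture} and Markov's inequality, with probability at least $8/9$,
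\[
|\ip Z{(I-Q_t)g^{\otimes t}}|\le24t\gamma b^{2t}\le\tfrac14(R^2/200)^t .
\]
On both events,
\[
b^t\|Q_tZ\|\ge|\ip Z{Q_tg^{\otimes t}}|\ge\tfrac14(R^2/200)^t .
\]
As $t\ge2$, this gives $\|Q_tZ\|^{1/t}\ge R/2800>c_0R$.
\end{proof}

\section{Bounding Probability of Bad Events}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
This is the median argument of \cite{ny}. Let $\bar\theta$ be the average of the means in $\cA$, and let $e=2\sqrt{D/|\cA|}$. By Markov's inequality each of the $M$ averages is within $e$ of $\bar\theta$ with probability at least $3/4$. Except with probability $\exp(-M/8)$, a majority are. The ball chosen by the median then has radius at most $2e$ and contains a point of that majority. So the median is within $3e$ of $\bar\theta$. Finally, $\|\bar\theta-\theta_u\|\le\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
A draw is rejected with probability at most $\gamma^2/4\le1/4$. So the rule aborts with probability at most $ne^{-M/8}$. We analyze the rule with unlimited draws, which agrees with it unless it aborts.

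The accepted vectors are independent and have the law of $w_v$ conditioned on $\|w_v\|\le\tau$. Their covariance is at most $\frac43\Sigma_v$. Let $\tilde\mu_v$ be their mean. For unit $y$, the Cauchy--Schwarz inequality gives
\[
|\ip y{\tilde\mu_v-\mu_v}|\le\tfrac43\big|\E\ip y{w_v-\mu_v}\mathbf 1\{\|w_v\|>\tau\}\big|\le\gamma s .
\]
Write $\tilde w_v=\tilde\mu_v+\xi_v$ and $\tilde w'_v=\tilde\mu_v+\xi'_v$. Then $\|\xi_v\|\le2\tau$ and $\E\|\xi_v\|^2\le\tau^2$. Put
\[
G=\frac1n\sum_v\tilde\mu_v\tilde\mu_v^\top,\qquad
\eta_0=\frac{\tau\bar s}{\sqrt n}+\frac{\tau^2}n,\qquad
W=(G+\eta_0I)^{-1/2}.
\]

We use the matrix Bernstein inequality \cite{tropp}. Let $Y_v$ be independent centered $k\times k$ matrices with $\|Y_v\|\le U$, and suppose that $\|\sum\E Y_vY_v^\top\|$ and $\|\sum\E Y_v^\top Y_v\|$ are at most $V^2$. Then
\[
\Pr\Big(\Big\|\sum_vY_v\Big\|\ge y\Big)\le2k\exp\Big(-\frac{y^2}{2V^2+2Uy/3}\Big).
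\]
Here $k\le\max\{D,4K^2\}$, so the norm is at most $C\ell(V+U)$ except with probability $e^{-10\ell}$.

For $\Xi=\frac1n\sum_v\xi_v\xi_v'^\top$ we may take $V^2=2\tau^2\bar s^2/n$ and $U=4\tau^2/n$. Hence $\|\Xi\|\le C\ell\eta_0$.

Next let $A=\frac1n\sum_v\tilde\mu_v\xi_v^\top$, and apply the inequality to $WA$. We have $\|W\tilde\mu_v\|^2\le\min\{n,\tau^2/\eta_0\}$, since $\tilde\mu_v\tilde\mu_v^\top\preceq nG$ and $\|\tilde\mu_v\|\le\tau$. The two variance terms are therefore at most
\[
\frac{\tau^2}n\|WGW\|\le\eta_0\qquad\text{and}\qquad\frac{\tau^2}{\eta_0}\cdot\frac{2\bar s^2}n\le2\eta_0,
\]
and we may take $U=2\tau/\sqrt n\le2\sqrt{\eta_0}$. So $\|WA\|\le C\ell\sqrt{\eta_0}$. For unit $y$ it follows that
\[
|y^\top Ay|\le\|W^{-1}y\|\,\|WA\|\le\tfrac14(y^\top Gy+\eta_0)+C\ell^2\eta_0 .
\]
The same holds for the matrix $A'$ defined with $\xi'_v$. Since $y^\top(\hat G-G)y=y^\top(A+A'+\Xi)y$, we obtain
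\[
\tfrac12G-\eta I\preceq\hat G\preceq\tfrac32G+\eta I .
\]
Consequently, a unit vector $y$ orthogonal to the first $j$ eigenvectors of $\hat G$ satisfies
\begin{equation}\label{eq:tail}
y^\top Gy\le2\Lambda_{j+1}(\hat G)+2\eta\le3\Lambda_{j+1}(G)+4\eta .
\end{equation}

For (i), combine \eqref{eq:tail} with $\Lambda_{J+1}(G)\le\operatorname{tr}G/(J+1)\le(b+\gamma s)^2/(J+1)$ and $\ip y{\mu_v}^2\le2\ip y{\tilde\mu_v}^2+2\gamma^2s^2$.

For (ii), put $\Delta'=\Delta+\gamma s$. The eigenvalues of $G$ after the $K$-th sum to at most $\Delta'^2$, so $\Lambda_{2K+1}(G)\le\Delta'^2/K$. Let $y$ be a unit vector orthogonal to the first $2K$ eigenvectors of $\hat G$. Among the $n/K$ or more rows close to $\mu$, some $v$ has
\[
\ip y{\tilde\mu_v}^2\le Ky^\top Gy\le3\Delta'^2+4K\eta .
\]
Hence $|\ip y\mu|\le\Delta'+\sqrt3\,\Delta'+2\sqrt{K\eta}$, as required.
\end{proof}

\section{Final Error Calculation}\label{app:final}

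\begin{proof}[Proof of Theorem~\ref{thm:general}]
First consider the pairwise rule, and put $\delta=\theta_v-\theta_u$. The variable $\ip z{z'}$ has mean $\|\delta\|^2$ and variance at most $4\|\delta\|^2+4D$. By the Chebyshev and Hoeffding inequalities, except with probability $e^{-10\ell}$ the median differs from $\|\delta\|^2$ by at most
\[
4\|\delta\|+4\sqrt D\le\tfrac12\|\delta\|^2+12\sqrt D .
\]
Then $\cA_u$ contains all neighbors of $u$, and only rows with $\|\delta\|^2\le3r^2+48\sqrt D$. By Lemma~\ref{lem:pool} the squared error is at most $C(r^2+\sqrt D+KD/n)\le R_*^2$.

In the other case, Lemma~\ref{lem:pool} shows that the initial errors are at most $6\sqrt D$. In a valid round, Lemmas~\ref{lem:capture}, \ref{lem:test} and \ref{lem:pool} show that the new errors are at most $R/4+6\sqrt{KD/n}$. This is at most $R/2$ by \eqref{eq:c2}, so the next round is valid. At termination all errors are at most $R<R_*$.

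There are at most $3\ell$ rounds. In either case the total failure probability is at most $20n^2\ell^2e^{-10\ell}\le e^{-\ell}$. A round uses $O(Mt^2)$ views per row, which gives $O(\ell^4)$ in all. Every matrix that is diagonalized has dimension at most $\max\{D,4K^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Let $\ell=\ln(3nm)$, let $B=O(\ell^4)$ be the number of views required, and put $q=p/B$. We make $B$ independent copies of the data by cloning, a standard device in average-case reductions \cite{bbh}.

For each observed entry draw a set $S\subseteq[B]$. Give each nonempty set probability $q^{|S|}(1-q)^{B-|S|}/p$, and give the remaining probability to the empty set. This is possible because $1-(1-q)^B\le p$. For an unobserved entry take $S=\emptyset$. Overall, each $j\in[B]$ belongs to $S$ independently with probability $q$.

For each entry also draw independent centered Gaussians $\zeta_1,\dots,\zeta_B$ of variance $B\sigma^2$, with average $\bar\zeta$. The values $X_{ui}+\zeta_j-\bar\zeta$ are jointly Gaussian and uncorrelated, with mean $F_{ui}$ and variance $B\sigma^2$. Define copy $j$ of the entry to be $q^{-1}(X_{ui}+\zeta_j-\bar\zeta)\mathbf 1\{j\in S\}$. Given the covariates, the copies of row $u$ are independent and identically distributed. They have mean $F_u$ and covariance at most $\nu^2I$, where
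\[
\nu^2=(1+B\sigma^2)/q,\qquad \nu^2/m\le C\ell^8/N .
\]

Let $P$ project $\R^m$ onto the vectors that are constant on the columns of each cell. Its rank is at most $D_h$, and $\|F_u-PF_u\|^2\le mL^2h^{2\lambda}$. Applying $P/\nu$ to the copies gives views with means $\theta_u=PF_u/\nu$.

Rows whose covariates share a cell have means within $r=Lh^\lambda\sqrt m/\nu$. Take $K=\min\{n,\lceil C\ell h^{-d_1}\rceil\}$. If $K=n$, the means are trivially $(r,K)$-dense. Otherwise $nh^{d_1}\ge C\ell$, and a Chernoff bound shows that every cell has at least $nh^{d_1}/2\ge n/K$ rows, except with probability $e^{-\ell}$.

Apply Theorem~\ref{thm:general} with $t=\lceil\ell/\ln\ell\rceil$, and output $\nu\hth_u$ clipped to $[0,1]$. The function $\Psi$ is increasing in both arguments, and $\Psi(K,D_h)\le C\ell\,\Psi(K_h,D_h)$. So, except with probability $2e^{-\ell}\le1/N$, every row has mean squared error at most
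\[
2L^2h^{2\lambda}+\frac{2\nu^2R_*^2}m\le e^{C\ell/\ln\ell}\Big(h^{2\lambda}+\frac{\Psi(K_h,D_h)}N\Big)+\frac{C\ell^{10}}N .
\]
On the failure event the mean squared error is at most one.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
Condition on the covariates. Let $\cG$ be a finite set of matrices with entries in $[0,1]$, and let $\hat F$ minimize the squared error on $\Omega$ over $\cG$. Put
\[
Z_G=\sum_{(u,i)\in\Omega}\big[(X_{ui}-G_{ui})^2-(X_{ui}-F_{ui})^2\big],\qquad \omega=\min\{1,1/(4\sigma^2)\}.
\]
An entry with $G_{ui}-F_{ui}=\Delta$ contributes to $\E e^{-\omega Z_G}$ the factor
\[
1-p+pe^{-\omega\Delta^2+2\omega^2\sigma^2\Delta^2}\le1-p+pe^{-\omega\Delta^2/2}\le e^{-p\omega\Delta^2/4}.
\]
Summing over $\cG$ gives $\E\exp\big(\omega(p\|\hat F-F\|_F^2/4-Z_{\hat F})\big)\le|\cG|$. Also $\E Z_{\hat F}\le\min_G\E Z_G=p\min_G\|G-F\|_F^2$. By Jensen's inequality,
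\[
\frac{\E\|\hat F-F\|_F^2}{nm}\le4\min_{G\in\cG}\frac{\|G-F\|_F^2}{nm}+\frac{4\ln|\cG|}{\omega nN}.
\]

The H\"older class on $[0,1]^d$ has an $h^\lambda$-net in the supremum norm of log-cardinality at most $Ch^{-d}$ \cite{kt}. We use three families, in which the functions $g$ range over such nets and the points $\hat\alpha_u$ range over cell centers:
\begin{align*}
G_{ui}&=g_u(\beta_i),&\ln|\cG|&\le Cnh^{-d_2},\\
G_{ui}&=g_i(\hat\alpha_u),&\ln|\cG|&\le Cmh^{-d_1}+nd_1\ln(1/h),\\
G_{ui}&=g(\hat\alpha_u,\beta_i),&\ln|\cG|&\le Ch^{-d_1-d_2}+nd_1\ln(1/h).
\end{align*}
Each family contains a matrix within $Ch^\lambda$ of $F$ in every entry. The families correspond, in order, to the three terms of $\rho_*$. Choose the family of the smallest term, and take $h^{2\lambda}\asymp\max\{\rho_*,1/N\}$. Then $\ln(1/h)\le C\ln N$, and the error is at most $C(\rho_*+\ln N/N)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
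The rates $\rho_1,\rho_2,\rho_3$ are the values of $h^{2\lambda}$ at which $Nh^{2\lambda}$ equals, respectively,
\[
h^{-d_2/2},\qquad h^{-d_1-d_2/2}n^{-1/2},\qquad h^{-d_1}n^{-1/4}.
\]
Also $K_hD_h/n\le Nh^{2\lambda}$ whenever $h^{2\lambda}\ge\rho_*$. The upper bound follows from Theorem~\ref{thm:efficient} by taking $h^{2\lambda}$ of the order of the stated maximum.

Theorem~\ref{thm:minimax} gives the first two terms of the lower bound. If $\min\{\rho_1,\rho_2\}$ exceeds $1/N$ by a power of $N$, take $h^{2\lambda}\asymp N^{-\varepsilon'}\min\{\rho_1,\rho_2\}$ for a small $\varepsilon'>0$. Then $h^{2\lambda}\ge1/N$, so $D_h=h^{-d_2}$, and Theorem~\ref{thm:lowdeg} applies for some $\varepsilon>0$. As $\varepsilon'$ is arbitrary, the lower bound follows.

If $d_2\ge2d_1$, the square of the third displayed quantity is at most the second. Hence $\rho_3\le\max\{\rho_2,1/N\}$, and the two bounds agree.

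Since $h^{-d_2}\le m$ whenever $h^{2\lambda}\ge1/N$, the middle term of $\rho_*$ can be dropped from $\max\{\rho_*,1/N\}$. The first term of $\rho_*$ is always at least $\rho_1$. Let $\rho_0$ be its last term. Comparing exponents gives
\begin{align*}
\rho_1\lesssim\rho_0&\iff x\le\frac{2d_1+d_2}{4\lambda+d_2},&
\rho_2\lesssim\rho_0&\iff x\le\frac{d_2}{2\lambda+d_1},\\
\rho_2\lesssim1/N&\iff x\ge\frac{2d_1+d_2}{2\lambda},&
\rho_3\lesssim1/N&\iff x\ge\frac{4d_1}{2\lambda}.
\end{align*}
The second threshold is at least the first exactly when $d_2\ge2d_1$, and $\rho_0\gtrsim1/N$ for $x\le x_0$. Items 1 and 2 follow. For item 3, take $h^{2\lambda}\asymp N^{-1-\varepsilon'}$ with $\varepsilon'$ small. Then $\Psi(K_h,D_h)$ is at most a constant times a negative power of $N$, and the last term of Theorem~\ref{thm:efficient} dominates.
\end{proof}

\section{Lower Bounds}

All three lower bounds use one family of functions. Fix a resolution $h$, and let $K=h^{-d_1}$ in this section. Let $z(\alpha)\in[K]$ and $j(\beta)$ be the cells containing $\alpha$ and $\beta$. Let $w(\cdot)\in[0,1/2]$ be the distance from a point to the boundary of its cell, divided by $h$. For an array of signs $s$ and $0<a\le\min\{1,L\}h^\lambda$, define
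\[
f_s(\alpha,\beta)=\tfrac12+a\,s_{z(\alpha),j(\beta)}\,w(\alpha)w(\beta).
\]
This function is $(a/h)$-Lipschitz and has oscillation at most $a/2$. It therefore belongs to the H\"older class. For a uniform point, the cell and the value of $w$ are independent, and $\E w^2$ is a positive constant.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
\emph{The term $\rho_*$.} Choose $h$ with $c\rho_*\le h^{2\lambda}\le\rho_*$, take $a=\min\{1,L\}h^\lambda$, and draw the signs independently and uniformly. Fix an entry $(u,i)$. Given $\alpha_u$ and $\beta_i$, the expected number of observations in its product cell is at most
\[
p(1+nh^{d_1})(1+mh^{d_2})\le4h^{-2\lambda}.
\]
With conditional probability at least $1/2$, the number is at most $8h^{-2\lambda}$. Reveal all covariates, $\Omega$, and the signs of all other cells. The two values of the remaining sign give Gaussian laws with Kullback--Leibler divergence at most $1/\sigma^2$. So the sign is estimated with mean squared error at least $c$. The entry then has error at least $ca^2\,\E[w(\alpha_u)^2w(\beta_i)^2]\ge c\rho_*$.

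\emph{The term $\ln N/N$.} Take $1/h=\lceil N^{1/(4\lambda)}\rceil$ and $a^2=c\ln N/N$, which is allowed for large $N$. Since $\ln K\le h^{-d_2}/8$, the Gilbert--Varshamov bound gives a fixed array $s$ whose $K$ rows differ pairwise in at least a quarter of their positions. For $k\ne k'$, the quantity
\[
\frac1m\sum_iw(\beta_i)^2\big(s_{k,j(\beta_i)}-s_{k',j(\beta_i)}\big)^2
\]
is an average of $m\ge N$ independent variables in $[0,1]$ with mean at least $\E w(\beta_1)^2$. There are at most $N^C$ pairs. By Hoeffding's inequality, with probability at least $1/2$ all these averages exceed $\frac12\E w(\beta_1)^2$.

Condition on such column covariates and on $w(\alpha_u)$. The label $z(\alpha_u)$ is uniform and independent of the other rows. The laws of row $u$ under two labels have divergence at most $Na^2/\sigma^2\le\frac14\ln K$, if $c$ is small. By Fano's inequality, every decoder of the label errs with probability at least $1/2$. Decode by the possible row closest to $\hat F_u$. When this errs, $\|\hat F_u-F_u\|^2/m\ge ca^2w(\alpha_u)^2$. Taking expectations gives $\MSE\ge c\ln N/N$.
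\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowdeg}]
We use the following result of Schramm and Wein \cite[Theorem 2.2]{sw}. Let $Y=U+Z$, where $Z$ is a standard Gaussian vector independent of a bounded random vector $U$ and a bounded scalar $x$. Every polynomial $g$ of degree at most $k$ satisfies
\[
\E(g(Y)-x)^2\ge\E x^2-\sum_{|\mu|\le k}\kappa_\mu^2/\mu!,
\]
where $\mu$ is a multi-index and $\kappa_\mu$ is the joint cumulant of $x$ and $\mu_i$ copies of each $U_i$.

Take $a=\min\{1,L\}h^\lambda$ and independent uniform signs. Write $D=D_h$, $z_u=z(\alpha_u)$ and $S_{uj}=s_{z_u,j}$. At most $D$ cells contain a column. By a Chernoff bound, with probability $1-o(1)$ each cell contains at most $\bar m=C\ln(nm)\,m/D$ columns. Condition on such column covariates, on all the $w(\alpha_u)$, and on $\Omega$.

Up to a known shift and scale, an entry of $F$ equals $x=S_{u_0j_0}$ for some row $u_0$ and cell $j_0$. Each $(X_{ui}-\frac12)/\sigma$ is standard Gaussian noise plus a known multiple of $S_{u,j(\beta_i)}$. The square of that multiple is at most $A=a^2/\sigma^2$. Let $O_{uj}$ count the observations of row $u$ in cell $j$. By the multinomial theorem, the error in estimating $x$ is at least $1-\Phi$, where
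\[
\Phi=\sum_{1\le|\mu|\le k}\kappa_\mu^2\prod_{u,j}\frac{(AO_{uj})^{\mu_{uj}}}{\mu_{uj}!}.
\]
Now $\mu$ is indexed by pairs of a row and a nonempty cell, and $\kappa_\mu$ is the joint cumulant of $x$ and $\mu_{uj}$ copies of each $S_{uj}$. It suffices to show that the expectation of $\Phi$ over $\Omega$ is $o(1)$. The error in each entry is then at least $a^2\big(\E[w(\alpha_1)^2w(\beta_1)^2]-o(1)\big)$.

\emph{Bounding the cumulants.} Let $l=|\mu|$. Form the simple bipartite graph whose edges are $(u_0,j_0)$ and the support of $\mu$. Suppose that it has $V+1$ rows, $W+1$ cells and $E+1$ edges.

A joint cumulant vanishes when its variables split into two independent nonempty groups. So $\kappa_\mu=0$ unless the graph is connected. If a cell $j$ meets only one row $u$, then $S_{uj}$ is independent of the variables on all other edges. So if $E\ge1$, every cell must meet at least two rows. In all cases a nonzero cumulant requires
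\begin{equation}\label{eq:edges}
E\ge W+\max\{V,W\}.
\end{equation}

The law of total cumulance states that
\[
\kappa_\mu=\sum_\pi\kappa\big(\kappa(S_B\mid z):B\in\pi\big),
\]
where $\pi$ ranges over partitions of the $l+1$ variables and $S_B$ denotes the variables in block $B$. The inner cumulant is zero unless the variables in $B$ share a cell. In that case it equals the $|B|$-th cumulant of a random sign times the indicator $I_B$ that the rows of $B$ share a label.

The joint cumulant of the $I_B$ vanishes unless the blocks connect all $V+1$ rows. A group of blocks has $\E\prod I_B=K^{-\mathrm{rank}}$, where the rank is $V+1$ minus the number of components into which the group joins the rows. Rank is subadditive. So, when the blocks connect the rows, each product in the moment expansion of this cumulant is at most $K^{-V}$.

In the moment expansion of a cumulant of $i$ variables, the absolute values of the coefficients sum to at most $i^i$. We apply this both to the cumulants of a sign and to the cumulant of the $I_B$. There are at most $(l+1)^{l+1}$ partitions $\pi$, and hence
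\[
|\kappa_\mu|\le(l+1)^{3(l+1)}K^{-V}.
\]

\emph{Summing over graphs.} Put
\[
q=Ap\bar m,\qquad \chi=\max\{1,n/K^2\},\qquad \zeta=\max\{A,\ q\sqrt{\chi D}\}.
\]
The minimum in the statement of the theorem equals $\sqrt{D/\chi}$. The hypotheses therefore give $Dq\ge1$ and $\zeta\le C\ln(nm)(nm)^{-\varepsilon}\le1$. It follows that $q\le\chi q\le\chi Dq^2\le\zeta^2\le\zeta$.

The $O_{uj}$ are independent binomial variables with mean at most $p\bar m$. Expand a power in factorial moments, and use that a set of size $i$ has at most $i!$ partitions. For $i\ge1$ this gives
\[
\E(AO_{uj})^i/i!\le A^i\max\{p\bar m,(p\bar m)^i\}\le q\zeta^{i-1}.
\]
The support of $\mu$ has at least $E$ edges. So the product in $\Phi$ has expectation at most $q^E\zeta^{l-E}$.

For given $l,V,W$ there are at most $n^VD^W(l+1)^{2l}$ multi-indices. With $V'=\max\{V,W\}$, inequality \eqref{eq:edges} gives
\[
(n/K^2)^VD^Wq^E\le(\chi Dq^2)^W(\chi q)^{V'-W}q^{E-V'-W}\le\zeta^E .
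\]
Each of $V,W,E$ takes at most $l+1$ values. Therefore
\[
\E\Phi\le\sum_{l=1}^k(l+1)^{8l+9}\zeta^l\le\sum_{l\ge1}\big((k+1)^{17}\zeta\big)^l,
\]
which is $o(1)$ for $k\le(nm)^{\varepsilon/20}$.
\end{proof}

\end{document}
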